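# Multi-layer Perceptrons for Shifted Functional Data: A Logarithmic Capacity Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many shapes a projection based Functional Multi-Layer Perceptron (FMLP) can discriminate when each shape comes with an unknown shift. The shapes are independent periodic stationary Gaussian functions, with zero integral and all positive frequencies present. Projections are exact, and the activation is ReLU or logistic. One functional neuron cannot separate two shapes. We show that two neurons almost surely have the universal approximation property on the translates of finitely many shapes, provided that the Fourier base is long enough. However, for a fixed architecture with $k\ge2$ functional neurons and $n$ base functions, the number of shapes that can be labeled arbitrarily grows only like $\log n$. No base chosen independently of the shapes improves this order. For ReLU networks of fixed depth, the coefficient of $\log n$ is $k$, up to logarithmic factors in $k$.

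## 1 Introduction

In many applications of Functional Data Analysis [15], the shape of a curve is informative but its phase is not. The class of a periodic signal, for instance, should not depend on when the recording started. Conan-Guez and Rossi [4] test their projection based FMLP on a problem of this kind. One class consists of the translates of $\sin 2\pi x$, the other of the translates of $\sin4\pi x$, and the network has three functional neurons and a few base functions. Nothing in the architecture is shift invariant, so invariance has to come from the weights.

This experiment raises a question: **how many such classes can be discriminated with $k$ functional neurons and $n$ base functions?** In particular, can a longer base make up for a small number of neurons? The approximation result of [4] does not decide this, because it lets both numbers grow. Without shifts, the answer is classical: one neuron stores about $2n$ generic patterns [5], and $k$ neurons store at least a constant times $kn$ [1].

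We answer the question for random Gaussian shapes, with ReLU or logistic activation. With the Fourier base, two neurons handle any number of classes, but the base must be exponentially long. For ReLU networks with one hidden layer and $2\le k\le n^{1/8}$, the number $r^*$ of classes that can be labeled arbitrarily satisfies, with probability tending to one as $n\to\infty$,

$$c\,\frac{k\log n}{\sqrt{\log k}}\ \le\ r^*\ \le\ C\,k\log k\,\log n+k^C .$$

The upper bound holds for every base fixed in advance, including B-splines, and it needs no margin or bound on the weights. For balanced labels, the same order of classes already brings the best recognition rate close to chance.

The closest work on capacity is that of Farrell et al. [9]. They prove that a *linear* classifier of group orbits can only use the subspace fixed by the group, which is trivial here. We treat networks with trainable hidden layers. Linear classifiers of randomly oriented manifolds are studied in [3], and convolutional networks that are invariant by design in [6]. Universality with a bounded number of neurons is known for specially constructed activations [13], whereas ours are standard.

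The closest work on the probabilistic side is that of Cherapanamjeri and Nelson [2]. For the Hadamard analogue of our model, they control a Lipschitz function of *one* linear form, uniformly in the form, with a number of Gaussian samples of order $\log^5n$. We need $k$ forms, a discontinuous decision and a single factor $\log n$. We keep their idea of revealing coefficients by decreasing size, and combine the different sizes through a new entropy inequality.

Section 2 describes the model. Section 3 establishes two tools for the upper bound, and section 4 states and proves the results.

## 2 Functional MLP on Shifted Inputs

### 2.1 Functional MLP

Let $\mu$ be the Lebesgue measure on $\mathbb T=\mathbb R/\mathbb Z$. The activation $T$ is either the ReLU $\max(x,0)$ or the logistic function $1/(1+e^{-x})$. We denote by $\mathcal R$ the set of numerical MLP $h:\mathbb R^k\to\mathbb R$ with $L\ge1$ hidden layers of $k$ neurons and an affine output. Given a space $V\subset L^2(\mu)$ of dimension at most $n$, we consider the networks

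$$H(g)=h\Big(\int w_1g\,d\mu,\dots,\int w_kg\,d\mu\Big),\qquad h\in\mathcal R,\quad w_i\in V. \tag{1}$$

The first layer of $h$ merges with the integrals, so these are the FMLP with $k$ functional neurons and weight functions in $V$.

In [4], the input is first replaced by its projection $\Pi_ng$ on $n$ base functions. As $\int w\,\Pi_ng\,d\mu=\int(\Pi_nw)g\,d\mu$, that model is of the form (1), whatever bases are used for inputs and weights. By *the Fourier base* we mean that $V$ is spanned by the first $n$ trigonometric functions. It then contains all frequencies $\nu\le(n-1)/2$.

### 2.2 Classes of Translates

We identify $\mathbb C$ with $\mathbb R^2$. Let $(Z_{a\nu})_{a,\nu\ge1}$ be independent standard Gaussian vectors of $\mathbb R^2$, and let $\lambda_\nu>0$ satisfy $\sum\lambda_\nu^2<\infty$. The shapes are

$$f_a(x)=\sum_{\nu\ge1}\lambda_\nu\operatorname{Re}\big(Z_{a\nu}e^{-2\pi i\nu x}\big).$$

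Class $a$ is the compact subset of $L^2(\mu)$ formed by the functions $f_{a,\tau}=f_a(\cdot-\tau)$, $\tau\in\mathbb T$. Write $R_\theta$ for the rotation of angle $2\pi\theta$, and $Z_{a\nu}(\tau)=R_{\nu\tau}Z_{a\nu}$. Then

$$\int wf_{a,\tau}\,d\mu=\sum_\nu\omega_\nu\cdot Z_{a\nu}(\tau),\qquad \omega_\nu=\lambda_\nu\int w(x)\,(\cos2\pi\nu x,\ \sin2\pi\nu x)\,dx. \tag{2}$$

With the Fourier base, the vectors $\omega_\nu$ for $\nu\le(n-1)/2$ can be chosen freely.

Given labels $y_1,\dots,y_r\in\{-1,1\}$, the *recognition rate* of $H$ is

$$\frac1r\sum_{a=1}^r\mu\{\tau:\ y_aH(f_{a,\tau})>0\}.$$

We say that $H$ *realizes* the labeling if $y_aH(f_{a,\tau})>0$ for all $a$ and $\tau$. The *capacity* $r^*$ is the largest $r$ for which every labeling of the first $r$ classes is realized by some network.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. The standard Gaussian measure is $\gamma$, relative entropy is $\mathrm{KL}$, and $\|\cdot\|$ is the Frobenius norm. For distinct positive frequencies, Parseval's identity gives

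$$\int\Big|\sum_\nu A_\nu R_{\nu\tau}z_\nu\Big|^2d\tau=\frac12\sum_\nu\|A_\nu\|^2|z_\nu|^2. \tag{3}$$

## 3 Tools for the Upper Bound

### 3.1 Two Obstacles

A network has about $kn$ parameters, so counting them cannot give a logarithmic bound. We must show that weights spread over many frequencies are of little use once all shifts have to be classified.

There are two obstacles. First, the network may work with an arbitrarily small margin. Second, a weight function mixes coefficients of many sizes, and adding up one error per size loses powers of $\log n$. The next two lemmas deal with these obstacles in turn.

### 3.2 Approximation of the Decision Regions

**Lemma 1.** *Let $0<\alpha<1/2$. There are $\rho\in(0,1)$ and $D$, depending only on $T,k,L,\alpha$, and a list of at most $e^D$ pairs $(A^+,A^-)$ of Borel subsets of $\mathbb R^k$, with the following properties.*

1. *Each pair satisfies $\gamma(A^+)+\gamma(A^-)\le1+\alpha$.*
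2. *If $h\in\mathcal R$ has a Lebesgue null zero set, then for some pair, $A^+$ contains the $\rho$-neighborhood of $\{h>0\}$ and $A^-$ contains that of $\{h<0\}$.*

*For the ReLU, one can take $\rho=\frac\alpha4(2k+1)^{-L-3}$ and $D\le(2kL)^C\log(1/\alpha)$.*

*Proof.* Let $S=\{h=0\}$ be null. Take $Q=[-K,K]^k$ with $\sqrt{2k/\alpha}\le K\le\sqrt{2k/\alpha}+1$, so that $\gamma(Q^c)\le\alpha/2$. We first find $\rho$, independent of $h$, such that

$$\gamma\{x\in Q:\ \operatorname{dist}_\infty(x,S)\le2\rho\}\le\alpha/2. \tag{4}$$

*Logistic case.* We use the classical cube counting argument (see [17]). The real field with exponentiation is o-minimal [16]. Hence the number of connected components of $S\cap E$ is bounded uniformly over $h\in\mathcal R$ and affine subspaces $E$ [7, chapter 3].

Take a grid of side $\rho$ with no vertex in $S$. If a closed cube meets $S$, choose a minimal face that meets $S$. This face has dimension at least one, and its relative interior contains a component of the intersection of $S$ with its affine hull. Only $O(\rho^{1-k})$ such hulls pass near $Q$. So $O(\rho^{1-k})$ cubes near $Q$ meet $S$, and the measure in (4) is $O(\rho)$, uniformly in $h$.

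*ReLU case.* In an affine subspace of dimension $i\ge1$, call a *cell* a nonempty set on which all pre-activations and the output have prescribed signs in $\{-,0,+\}$. Cells are convex. A family of $k$ affine functions has at most $\sum_{j\le i}2^j\binom kj\le(2k+1)^i$ sign patterns. Proceeding layer by layer, there are at most $(2k+1)^{i(L+1)}$ cells.

Let $x\notin S$ be within $\ell_1$ distance $\sigma$ of $S$. Choose $z\in S$ that minimizes $|z-x|_1$ and, subject to this, $|z|$. Let $I$ be the support of $z-x$, let $i=|I|$, and let $e$ be the sign vector of $z-x$.

The cell of $x+\mathbb R^I$ that contains $z$ lies in $S$. On this cell, $z$ is a local minimizer of $(e\cdot z',|z'|)$ for the lexicographic order. By convexity, it is the unique global minimizer. So, given $I$ and the coordinates of $x$ outside $I$, there are at most $2^i(2k+1)^{i(L+1)}$ possible points $z$. Each of them confines the other coordinates of $x$ to a set of Gaussian measure at most $\sigma^i$. The total measure is therefore at most

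$$\sum_{i\ge1}\binom ki\big(2\sigma(2k+1)^{L+1}\big)^i\le2\sigma(2k+1)^{L+2},$$

provided the right side is at most one. Taking $\sigma=2k\rho$ gives (4) with the stated $\rho$.

*Construction of the list.* Choose $K$ to be a multiple of $\rho$, and tile $Q$ by $m=(2K/\rho)^k$ closed cubes of side $\rho$. Let $A^\pm$ be the union of $Q^c$ and of the cubes whose concentric cube of side $3\rho$ meets $\{\pm h>0\}$. This gives property 2. A point of $Q\cap A^+\cap A^-$ is within sup distance $2\rho$ of points of both signs, hence of $S$. So (4) gives property 1. There are at most $4^m$ pairs.

For the ReLU, we use the following result of Goldberg and Jerrum [11]. If membership in a parametrized family of sets is expressed by an existential formula over the reals, of polynomial length and bounded degree, then the family has polynomial VC dimension. The statement "the cube of center $x$ and side $3\rho$ meets $\{\pm h>0\}$" is such a formula, with one quantified variable per input and per neuron. Its VC dimension $v$ is thus at most $(2kL)^C$. By Sauer's lemma there are at most $(m+1)^{2v}$ pairs, which gives the bound on $D$. ∎

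### 3.3 An Entropy Inequality for Shift Averages

Consider finitely many random vectors $Z_\nu\in\mathbb R^2$, indexed by positive integers. In this subsection they need not be Gaussian or independent. Let $\mathcal F_1\subset\dots\subset\mathcal F_s$ be $\sigma$-fields, $B_1,\dots,B_s$ disjoint random sets of indices, and $W_\nu$ random $k\times2$ matrices. Put

$$\Gamma_j=\sum_{\nu\in B_j}W_\nu W_\nu^\top,\qquad \Sigma_j=I_k-\sum_{i<j}\Gamma_i .$$

We assume that:

- (a) $B_j$ and $(W_\nu)_{\nu\in B_j}$ are $\mathcal F_j$-measurable, and $(Z_\nu)_{\nu\in B_j}$ is $\mathcal F_{j+1}$-measurable for $j<s$;
- (b) $\Sigma_{s+1}$ is bounded below by a fixed positive multiple of $I_k$;
- (c) $\|\Sigma_j^{-1/2}W_\nu\|^2\le\ell_j$ for $\nu\in B_j$, where the $\ell_j$ are constants.

Let $\kappa_j$ be the expected relative entropy, with respect to $\gamma$, of the law of $(Z_\nu)_{\nu\in B_j}$ given $\mathcal F_j$. We assume it is finite.

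**Lemma 2.** *Let $N$ be an independent standard Gaussian vector of $\mathbb R^k$, and put*

$$U(\tau)=\sum_j\sum_{\nu\in B_j}W_\nu R_{\nu\tau}Z_\nu+\Sigma_{s+1}^{1/2}N .$$

*If $\psi$ is chosen in an $\mathcal F_1$-measurable way from a finite set of bounded Borel functions, then*

$$E\int\psi(U(\tau))\,d\tau\ \le\ E\log\int e^\psi d\gamma+\frac12\sum_j\ell_j\kappa_j .$$

*Proof.* We use Föllmer's representation [10], which Lehec [12] applied to Brascamp–Lieb inequalities. Let $\xi$ be a random vector whose law has finite relative entropy, and let $\beta$ be an independent Brownian bridge. In its own filtration, the process $t\xi+\beta(t)$ can be written $b(t)+\int_0^tu$. Here $b$ is a standard Brownian motion, $u$ is adapted, and $E\int_0^1|u|^2=2\,\mathrm{KL}(\text{law of }\xi\,\|\,\gamma)$.

Apply this to $B_1,\dots,B_s$ in turn, with fresh bridges, conditionally on $\mathcal F_j$ and on the earlier bridges. We obtain

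$$Z_\nu=b_\nu(1)+\int_0^1u_\nu(t)\,dt,\qquad E\sum_{\nu\in B_j}\int_0^1|u_\nu|^2dt=2\kappa_j .$$

These processes do not depend on $\tau$.

The idea is to spread the drift of each block over all the noise that has not yet been used. Fix $\tau$ and set

$$v_j(t)=\Sigma_j^{-1}\sum_{\nu\in B_j}W_\nu R_{\nu\tau}u_\nu(t),\qquad \bar v_j=\int_0^1v_j\,dt,\qquad z_j=\sum_{i<j}\bar v_i .$$

Start a process $X$ at $0$ and run it through $s$ stages of unit length. During stage $j$, let

$$dX=\sum_{\nu\in B_j}W_\nu R_{\nu\tau}\,db_\nu+\Gamma_j\big(z_j+v_j(t)\big)\,dt .$$

By (a), this process is adapted. We have $\sum_{j\ge i}\Gamma_j+\Sigma_{s+1}=\Sigma_i$, so $\bar v_i$ receives the total coefficient $\Sigma_i$ in the identity

$$U(\tau)=X_{\rm end}+\Sigma_{s+1}z_{s+1}+\Sigma_{s+1}^{1/2}N .$$

Write $|v|_\Gamma^2=v^\top\Gamma v$ and $\Phi(\Sigma,x)=\log\int e^{\psi(x+\Sigma^{1/2}x')}d\gamma(x')$. By (b), $\Phi$ is smooth with bounded derivatives on the range of covariances that we use. By Itô's formula and the heat equation for $e^\Phi$, the drift of $\Phi(\Sigma_j-t\Gamma_j,X)$ during stage $j$ is

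$$\nabla\Phi\cdot\Gamma_j(z_j+v_j)-\tfrac12|\nabla\Phi|^2_{\Gamma_j}\ \le\ \tfrac12|z_j+v_j|^2_{\Gamma_j}.$$

For the last term of $U(\tau)$, the variational formula for relative entropy gives

$$\int\psi(x+\Sigma z+\Sigma^{1/2}x')\,d\gamma(x')\le\Phi(\Sigma,x)+\tfrac12|z|_\Sigma^2 .$$

Adding these estimates, we get

$$E\psi(U(\tau))\le E\Phi(I_k,0)+\frac12E\Big[\sum_j\int_0^1|z_j+v_j|^2_{\Gamma_j}dt+|z_{s+1}|^2_{\Sigma_{s+1}}\Big]. \tag{5}$$

We now integrate over $\tau$. As a function of $\tau$, $v_j(t)$ has its frequencies in $B_j$, so all cross terms between blocks vanish. The bracket in (5) thus has the same integral as

$$\sum_j\Big(\int_0^1|v_j|^2_{\Gamma_j}dt+|\bar v_j|^2_{\Sigma_{j+1}}\Big)\ \le\ \sum_j\int_0^1|v_j|^2_{\Sigma_j}dt ,$$

where we used Jensen's inequality. By (3) and (c), the integral of $|v_j|^2_{\Sigma_j}$ over $\tau$ is at most $\frac12\ell_j\sum_{\nu\in B_j}|u_\nu|^2$. Taking expectations completes the proof. ∎

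## 4 Theoretical Results

### 4.1 Universal Approximation with Two Neurons

One functional neuron cannot separate two classes. Indeed, $\tau\mapsto\int wf_{a,\tau}\,d\mu$ is continuous with zero mean, so it vanishes somewhere on each class. A second neuron removes every such obstruction.

**Theorem 1.** *Almost surely, the following holds. Let $F$ be a continuous real function on the union of finitely many classes, and let $\epsilon>0$. Then there are $n$ and a network on the Fourier base, with $k=2$ and $L=1$, such that $|H-F|<\epsilon$ on this union.*

*Proof.* After an affine change, we may assume that $F_a(\tau)=F(f_{a,\tau})\in[0,1/2]$ for $a\le r$. It suffices to obtain an error of $6\epsilon$ for rational $\epsilon<1/2$. Both activations are nonnegative, nondecreasing and 1-Lipschitz, and have a continuous inverse on $(0,1)$.

Choose a continuous $\chi:\mathbb T\to[0,1]$ that satisfies $\chi(\theta)+\chi(\theta+\frac12)=1$ and vanishes on an interval. Let $\chi_0\ge0$ be continuous, supported in that interval, with integral one. Put $b=T^{-1}(\epsilon)$ and

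$$\sigma_a(\tau,\theta)=T^{-1}\big(\epsilon+F_a(\tau)\chi(\theta)\big)-b,\qquad s_a(\tau,\theta)=\sigma_a(\tau,\theta)-\chi_0(\theta)\int\sigma_a(\tau,\theta')\,d\theta' .$$

Where $\chi_0=0$, we have $T(b+s_a)=\epsilon+F_a\chi$. Elsewhere $\chi=0$ and $s_a\le0$, so $T(b+s_a)\in[0,\epsilon]$. Hence

$$\big|T(b+s_a(\tau,\theta))+T(b+s_a(\tau,\theta+\tfrac12))-F_a(\tau)\big|\le2\epsilon. \tag{6}$$

The function $s_a$ has zero mean in $\theta$. By Fejér's theorem, it is uniformly within $\epsilon$ of a polynomial

$$\operatorname{Re}\sum_{m=1}^M\sum_{|l|\le M}c_{aml}\,e^{2\pi i(m\theta+l\tau)}$$

whose coefficients have rational real and imaginary parts.

For $\nu>2M$, the integers $m\nu+l$ are positive and distinct. Consider the event that $\sum_{m,l}|Z_{a,m\nu+l}-c_{aml}|<\epsilon$ for all $a\le r$. Along a rapidly increasing sequence of values of $\nu$, these events are independent and have the same positive probability. So one of them occurs almost surely. This holds simultaneously for the countably many choices of $r,M,\epsilon$ and coefficients.

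For such a $\nu$ and large $n$, equation (2) provides two weight functions that compute

$$u_1=\operatorname{Re}\sum_{m,l}Z_{a,m\nu+l}(\tau),\qquad u_2=\operatorname{Re}\sum_{m,l}(-1)^mZ_{a,m\nu+l}(\tau).$$

These are within $2\epsilon$ of $s_a(\tau,\nu\tau)$ and $s_a(\tau,\nu\tau+\frac12)$ respectively. By (6), $T(b+u_1)+T(b+u_2)$ is within $6\epsilon$ of $F_a(\tau)$. ∎

### 4.2 Lower Bound on the Capacity

**Theorem 2.** *Use the Fourier base and let $2\le k\le n^{1/8}$. With probability tending to one as $n\to\infty$, uniformly in $k$ and $L$,*

$$r^*\ge c\,k\log n/\sqrt{\log k}.$$

*For the ReLU and $L\ge2$, this improves to $r^*\ge c\,k\log n$.*

*Proof.* Suppose that $u_1,\dots,u_k$ are affine forms and that $\max_iu_i$ has the strict sign $y_a$ on class $a$. By compactness, $\sum_iT(Mu_i)-T(1)/2$ realizes the labeling for large $M$. Further layers can preserve a separation, by monotonicity of $T$ and a change of the output threshold.

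*Two neurons.* Call an odd frequency $\nu\le(n-1)/4$ *good* for a labeling if each coordinate of $(Z_{a\nu},Z_{a,2\nu})$ is within $1/10$ of the corresponding coordinate of $(2,-1)$ when $y_a=1$, and of $(0,0)$ when $y_a=-1$. For large $n$, these are at least $n/10$ independent events. Each has probability at least $\beta^r$, for an absolute $\beta\in(0,1)$.

For a good $\nu$, put $u_\pm=\pm\operatorname{Re}Z_{a\nu}(\tau)+\operatorname{Re}Z_{a,2\nu}(\tau)-\frac12$. As $2|\cos\theta|-\cos2\theta\ge1$, the maximum of $u_+$ and $u_-$ is at least $3/10$ on positive classes. It is at most $-3/10$ on negative classes. The probability that some labeling has no good frequency is at most $2^r\exp(-\beta^rn/10)$, which tends to zero for $r\le c\log n$. This proves both claims for bounded $k$.

*A covering step.* Let $2\le s\le n^{1/8}$, $\ell=(\log n)/28$ and $r\le r_0=s\ell/2$. Let $E'\subset E\subset\mathbb C$ satisfy $\gamma(E)=1/s$ and $\gamma(E')\ge1/(4s)$. We claim that, with probability tending to one, every labeling admits a set of at most $s$ frequencies of the base such that:

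- no negative class has $Z_{a\nu}\in E$ at any of them;
- every positive class has $Z_{a\nu}\in E'$ at one of them, in which case we call it *covered*.

Split the frequencies into $s$ pools of size at least $n^{7/8}/4$, and choose one frequency from each pool in turn. Suppose that $m\ge1$ positive classes are still uncovered. Put $x=\sqrt{m/r_0}$ and $t=\min(m,\lceil\ell x\rceil)$. A frequency of the next pool covers at least $t$ of them, and avoids $E$ on all negative classes, with probability at least

$$\binom mt(4s)^{-t}(1-1/s)^r\ge\Big(\frac m{4st}\Big)^te^{-\ell}.$$

If $\ell x\ge1$, then $t\le2\ell x$, and this is at least $(x/16)^{2\ell x}e^{-\ell}\ge16^{-2\ell}e^{-\ell}\ge n^{-1/4}$. Otherwise $t=1$, and it is at least $e^{-\ell}/(4s)\ge n^{-1/4}$ for large $n$. So the pool fails with probability at most $\exp(-n^{5/8}/4)$.

A successful step either finishes the covering or decreases $\sqrt m$ by at least $t/(2\sqrt m)\ge\sqrt{r_0}/s$. Hence $s$ steps suffice. A union bound over the $s$ steps and $2^r$ labelings proves the claim.

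*One hidden layer.* Put $K=\sqrt{2\log s}$ and $q=\lceil4\sqrt{\log s}\rceil\ge4$. Take

$$E=\{|z|\ge K\},\qquad E'=\{|z|\cos(\pi/q)>K\}.$$

Since $\tan(\pi/q)\le4/q$, we have $\gamma(E')=s^{-1-\tan^2(\pi/q)}\ge1/(4s)$. For each selected frequency, use the $q$ forms $\operatorname{Re}(e^{2\pi il/q}Z_{a\nu}(\tau))-K$, $1\le l\le q$. The maximum of all these forms has the required sign. For large $k$, the choice $s=\lfloor k/(5\sqrt{\log k})\rfloor$ gives $sq\le k$ and proves the first claim.

*Two hidden ReLU layers.* Take $s=\lfloor k/4\rfloor$, $E=\{|z|\le2K\}$ and $E'=\{|z|\le K\}$, where $K$ is now chosen so that $\gamma(E)=1/s$. Concavity of $1-e^{-u/2}$ gives $\gamma(E')\ge1/(4s)$. Four functional neurons compute

$$N_\nu=|\operatorname{Re}Z_{a\nu}(\tau)|+|\operatorname{Im}Z_{a\nu}(\tau)|\in\big[\,|Z_{a\nu}|,\ \sqrt2\,|Z_{a\nu}|\,\big].$$

The sum of $T(2K-N_\nu)$ over the selected frequencies is zero on negative classes and at least $(2-\sqrt2)K$ on positive ones. ∎

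### 4.3 Upper Bound on the Recognition Rate

**Theorem 3.** *Let $V\subset L^2(\mu)$ be any non-random space of dimension at most $n$, where $n\ge2$. Fix labels $y_1,\dots,y_r$, half of them equal to $1$, and let $0<\epsilon<1/2$. Take $\rho$ and $D$ from Lemma 1 with $\alpha=\epsilon/2$, and put $\Lambda=\log(12k/(\epsilon\rho^2))$. If*

$$\epsilon^2r\ \ge\ C\,\big(k\Lambda\log n+k^2\Lambda^2+D\big), \tag{7}$$

*then, with probability at least $1-2e^{-\epsilon^2r/24}$, every network (1) has recognition rate at most $\frac12+\epsilon$.*

*Proof.* Let $\mathcal E$ be the event that some network has a larger rate. Put

$$\eta=e^{-\Lambda}=\frac{\epsilon\rho^2}{12k},\qquad \zeta=\frac\eta{6k},\qquad p=\max(n,k).$$

*Step 1: reduction to finitely many frequencies.* By Fatou's lemma, the rate is lower semicontinuous under pointwise convergence of the outputs. So on $\mathcal E$, all sufficiently long Fourier truncations of a successful network are successful too. By Fatou's lemma again, it suffices to treat spaces $V$ of trigonometric polynomials.

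Through (2), and after enlarging it, we view $V$ as a $p$-dimensional space of finite sequences $(\omega_\nu)$. Write an orthonormal base of this space as the rows of a matrix with $p\times2$ blocks $P_\nu$. The numbers $\pi_\nu=\|P_\nu\|^2$ sum to $p$. Since $\mathcal R$ is stable under linear changes of input, every network can be written

$$H(f_{a,\tau})=h\Big(\sum_\nu W^0_\nu Z_{a\nu}(\tau)\Big),\qquad W^0_\nu=\sqrt{1-\eta}\;OP_\nu,$$

with $h\in\mathcal R$ and $O$ a $k\times p$ matrix with orthonormal rows.

By semicontinuity, we may restrict $(O,h)$ to a countable dense family. We may also require that $h$ have a null zero set, since this excludes only countably many output thresholds. On $\mathcal E$, select the first successful network of this family, and a pair $(A^+,A^-)$ given for it by Lemma 1.

Let $m_\nu=\frac1r\sum_a|Z_{a\nu}|^2$, and let $\mathcal G$ be the event $\sum_\nu(\pi_\nu/p)e^{rm_\nu/4}\le e^{2r}$. As $Ee^{rm_\nu/4}=2^r$, we have $P(\mathcal G^c)\le e^{-r}$. By (7), $r\ge\log(p^2/\eta)$. So on $\mathcal G$, using Jensen's inequality for the first bound,

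$$\sum_\nu\frac{\pi_\nu}p\,m_\nu\le8,\qquad\text{and}\qquad m_\nu\le12\ \text{ whenever }\ \pi_\nu\ge\eta/p. \tag{8}$$

*Step 2: decomposition into blocks.* The matrices $O$ admit a net $\mathcal N$, made of such matrices, with mesh $\zeta/\sqrt p$ and at most $(3p/\zeta)^{kp}$ elements. Replace $O$ by a nearest element of $\mathcal N$, and call $W_\nu$ the resulting blocks. Then

$$\sum_\nu W_\nu W_\nu^\top=(1-\eta)I_k,\qquad\|W_\nu\|^2\le\pi_\nu,\qquad\|W_\nu-W_\nu^0\|^2\le\zeta^2\pi_\nu/p .$$

We sort the frequencies by a procedure modeled on outlier removal [8]. Let $\delta_j=2^{1-j}$ and $q=\lceil\log_2p\rceil$. At each moment, let $\Sigma$ be $\eta I_k$ plus the sum of $W_\nu W_\nu^\top$ over the frequencies not yet removed.

In phase $j=1,\dots,q$, as long as some remaining $\nu$ satisfies $\|\Sigma^{-1/2}W_\nu\|^2>\delta_j$, move the smallest such $\nu$ to the block $B_j$ and update $\Sigma$. The frequencies left at the end form $B_{q+1}$.

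Let $\Sigma_j$ be the value of $\Sigma$ just before $B_j$ is removed, for $j\le q+2$. Thus $\Sigma_1=I_k$ and $\Sigma_{q+2}=\eta I_k$. By construction,

$$\|\Sigma_j^{-1/2}W_\nu\|^2\le2\delta_j\qquad(\nu\in B_j,\ j\le q+1). \tag{9}$$

A removal in phase $j$ multiplies $\det\Sigma$ by $\det(I_2-W_\nu^\top\Sigma^{-1}W_\nu)\le e^{-\delta_j}$. The determinant starts at $1$ and stays above $\eta^k$, so

$$\sum_{j\le q}\delta_j|B_j|\le k\Lambda. \tag{10}$$

For $\nu\in B_j$ with $j\le q$, we also have $\eta\delta_j\le\|W_\nu\|^2\le2\delta_j$. In particular $\pi_\nu\ge\eta/p$, and at most $p^2/\eta$ frequencies satisfy this inequality.

*Step 3: rounding.* For $\nu\in B_j$ with $j\le q$, round $W_\nu$ to a point $\widetilde W_\nu$ of a fixed net of the ball of radius $\sqrt{2\delta_j}$, with mesh $\zeta\sqrt{\eta\delta_j}$. This net can be taken with at most $(4/(\zeta\sqrt\eta))^{2k}$ points, and $\|\widetilde W_\nu-W_\nu\|\le\zeta\|W_\nu\|$. On $B_{q+1}$, keep $\widetilde W_\nu=W_\nu$.

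Define $\widetilde\Sigma_j=I_k-\sum_{i<j}\sum_{\nu\in B_i}\widetilde W_\nu\widetilde W_\nu^\top$. In operator norm, it differs from $\Sigma_j$ by at most $3\zeta k=\eta/2$. Hence $\widetilde\Sigma_j\succeq\Sigma_j/2$ and $\widetilde\Sigma_{q+2}\preceq\frac32\eta I_k$. By (9),

$$\|\widetilde\Sigma_j^{-1/2}\widetilde W_\nu\|^2\le2(\sqrt2+\zeta)^2\delta_j\le6\delta_j\qquad(\nu\in B_j). \tag{11}$$

On $\mathcal G$, (8) gives

$$\frac12\sum_\nu\|\widetilde W_\nu-W^0_\nu\|^2m_\nu\le12k\zeta^2+8\zeta^2\le k\eta. \tag{12}$$

*Step 4: a successful network requires entropy.* We may assume that $P(\mathcal E\cap\mathcal G)=e^{-t}>0$. As in Marton's method [14], we work under the law conditioned on this event. Let $J$ be uniform on $\{1,\dots,r\}$, $\tau$ uniform on $\mathbb T$ and $N$ standard Gaussian, independent of each other and of the shapes. Put

$$U^0=\sum_\nu W^0_\nu Z_{J\nu}(\tau),\qquad U=\sum_\nu\widetilde W_\nu Z_{J\nu}(\tau)+\widetilde\Sigma_{q+2}^{1/2}N .$$

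By (3) and (12), $E|U-U^0|^2\le3k\eta$. So $|U-U^0|>\rho$ has probability at most $\epsilon/4$. Since $y_Jh(U^0)>0$ has probability larger than $\frac12+\epsilon$, the event $U\in A^{y_J}$ has probability at least $\frac12+\frac34\epsilon$.

Let $\Theta_j$ consist of the pair $(A^+,A^-)$, the blocks $B_1,\dots,B_j$, and the matrices $\widetilde W_\nu$ on these blocks. Let $\mathcal F_j$ be generated by $J$, $\Theta_j$ and the $Z_{J\nu}$ with $\nu\in B_1\cup\dots\cup B_{j-1}$. By (11), Lemma 2 applies to the vectors $Z_{J\nu}$ and the matrices $\widetilde W_\nu$, with $s=q+1$ and $\ell_j=6\delta_j$. The $\kappa_j$ are finite by (14) below.

Take $\psi=2\epsilon\,\mathbf 1_{A^{y_J}}$. The labels are balanced and $J$ is independent of the pair, so $E\gamma(A^{y_J})\le\frac12+\frac\epsilon4$. Hoeffding's lemma gives $\log\int e^\psi d\gamma\le2\epsilon\gamma(A^{y_J})+\epsilon^2/2$. Therefore

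$$2\epsilon\Big(\frac12+\frac{3\epsilon}4\Big)\le2\epsilon\Big(\frac12+\frac\epsilon4\Big)+\frac{\epsilon^2}2+3\sum_j\delta_j\kappa_j ,$$

that is,

$$\sum_j\delta_j\kappa_j\ge\epsilon^2/6. \tag{13}$$

*Step 5: little entropy is available.* Condition further on a value of $\Theta_j$, of conditional probability $\beta$. The law of all the Gaussian coefficients then has relative entropy $t+\log(1/\beta)$ with respect to their original law. The original law is a product over the $r$ classes. By superadditivity, the relative entropies of the $r$ marginals sum to at most the same quantity. The chain rule within class $J$ now yields

$$r\kappa_j\le t+\operatorname{Ent}(\Theta_j), \tag{14}$$

where $\operatorname{Ent}$ is the Shannon entropy.

For $j\le q$, we encode $\Theta_j$ by giving the pair $(A^+,A^-)$ and then listing the couples $(\nu,\widetilde W_\nu)$, with a separator after each block. This is a prefix code. By steps 2 and 3, the list uses an alphabet of size

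$$M\le1+\frac{p^2}\eta\Big(\frac4{\zeta\sqrt\eta}\Big)^{2k},\qquad\text{so}\qquad\log M\le2\log n+Ck\Lambda .$$

Hence

$$\operatorname{Ent}(\Theta_j)\le D+\log M\cdot E\sum_{i\le j}(|B_i|+1)\qquad(j\le q).$$

The last variable $\Theta_{q+1}$ is determined by the pair and by the chosen element of $\mathcal N$. So $\operatorname{Ent}(\Theta_{q+1})\le D+kp\log(3p/\zeta)$.

Finally, we use $\sum_{j\ge i}\delta_j\le2\delta_i$, $\delta_{q+1}\le1/p$ and (10):

$$\begin{aligned}r\sum_j\delta_j\kappa_j&\le2t+2D+(2k\Lambda+4)\log M+k\log(3p/\zeta)\\&\le2t+C'\big(k\Lambda\log n+k^2\Lambda^2+D\big),\end{aligned}$$

with $C'$ absolute. If $C\ge12C'$ in (7), comparison with (13) gives $t\ge\epsilon^2r/24$. Thus $P(\mathcal E)\le e^{-\epsilon^2r/24}+e^{-r}$. ∎

### 4.4 The Capacity Law

**Corollary 1.** *With the Fourier base, each of the following holds with probability tending to one as $n\to\infty$.*

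1. *For either activation and fixed $k\ge2$ and $L$, we have $c\log n\le r^*\le C_{k,L}\log n$.*
2. *For the ReLU and $2\le k\le n^{1/8}$,*
$$c\,\frac{k\log n}{\sqrt{\log k}}\le r^*\le C\,Lk\log k\,\log n+(kL)^C .$$
*If $L\ge2$, the factor $\sqrt{\log k}$ can be removed.*

*The upper bounds hold for every non-random space $V$ of dimension at most $n$.*

*Proof.* The lower bounds are Theorem 2. For the upper bounds, apply Theorem 3 with $\epsilon=1/4$, alternating labels, and the smallest even $r$ that satisfies (7). The quantities $\Lambda$ and $D$ do not depend on $n$. For the ReLU, Lemma 1 gives $\Lambda\le CL\log k$ and $D\le(kL)^C$. ∎

## 5 Conclusion

For Gaussian shapes with unknown shifts, a longer base can replace functional neurons in a projection based FMLP, but only at an exponential cost. Two neurons are universal, yet the capacity of any fixed architecture with at least two grows like $\log n$. Aligning the curves beforehand restores a capacity at least linear in $n$.

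The order in $n$ is exact. For ReLU networks of fixed depth, the coefficient of $\log n$ is determined up to a factor of order $(\log k)^{3/2}$ with one hidden layer, and $\log k$ with more. We have not closed these gaps, nor quantified the dependence on $k$ of the logistic upper bound. The additive term $(kL)^C$ also means that our bounds are close only when $k$ is small compared with a suitable power of $\log n$.

Our constructions use exact projections and weights of size at least $1/\lambda_\nu$. It remains to find how much of this capacity survives when the projection is estimated from noisy measurement points, as it is in [4].
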